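# A 0-1-2 Test for the Existence of Optimal Plans in Countably Infinite Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Althoefer and Schaefer showed that a transportation problem with countably many sources and sinks, nonnegative costs and finite value has an optimal plan if the total supply is finite. For infinite total supply they gave an example without an optimal plan, in which all supplies and demands are 0 or 1. We ask whether such 0-1 problems detect every cost matrix for which optimal plans can fail to exist. A counter-example shows that they do not.

Our main result is that the additional value 2 suffices. For a countably infinite nonnegative cost matrix, all problems of finite value have optimal plans if and only if those with supplies and demands in $\{0,1,2\}$ do. As a consequence we determine the sets of nonnegative cost values that guarantee optimal plans for all problems of finite value. All finite sets are among them.

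**Keywords:** infinite transportation problem - infinite assignment problem - existence of optimal plans - transportation paradox

## 1 Introduction

Let $C=(c_{ij})$ be a matrix and let $a=(a_i)$, $b=(b_j)$ be vectors, indexed by $\mathbb N=\{0,1,\dots\}$ and with nonnegative real entries. A *plan* for the transportation problem $(C,a,b)$ is a nonnegative matrix $x$ with

$$\sum_{j}x_{ij}=a_i\ \text{ for all } i,\qquad \sum_{i}x_{ij}=b_j\ \text{ for all } j.$$

The total supply may be infinite. We write $\operatorname{cost}(x)=\sum_{ij}c_{ij}x_{ij}$. The *value* $\mathrm{TP}(C,a,b)$ is the infimum of the costs of all plans, and a plan attaining it is *optimal*.

Deineko, Klinz and Woeginger [5] proved that a finite matrix is immune against the "more for less"-paradox exactly when it has no *bad quadruple*, that is, no $q\ne s$ and $r\ne t$ with $c_{qt}+c_{sr}<c_{qr}$. Althoefer and Schaefer took up the infinite case.

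**Theorem 1.1 (Althoefer, Schaefer [4])** *Let $\sum a_i=\sum b_j$.*

*(a) If $C$ has no bad quadruple, $a\le a'$, $b\le b'$ and $\sum a'_i=\sum b'_j$, then $\mathrm{TP}(C,a,b)\le \mathrm{TP}(C,a',b')$.*

*(b) If $\sum a_i$ and $\mathrm{TP}(C,a,b)$ are finite, then $(C,a,b)$ has an optimal plan.*

They also found an infinite matrix without bad quadruples that still exhibits the paradox, because one of its problems has no optimal plan. This problem is a *0-1 problem*: all supplies and demands are 0 or 1.

No weaker condition on $a$ and $b$ alone can replace the finite sum in (b). Indeed, suppose that both sums are infinite and $a_q>0$. Put $c_{qj}=2^{-j}$ and let all other costs be zero. Then the value is 0 and is not attained. So we turn to conditions on the matrix, and call $C$ *solvable* if every problem $(C,a,b)$ of finite value has an optimal plan.

The example in [4] raises the following question. *If $C$ is not solvable, does this always show in a 0-1 problem? If not, which supplies and demands have to be tried?*

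For finite matrices, one passes from real data to assignment problems by rational approximation and by copying rows and columns. Here approximation does not preserve the existence of an optimum, and copying changes the matrix. What remains available is the infinite version of Birkhoff's theorem.

**Theorem 1.2 (see Révész [9])** *If $a$ and $b$ are integral, every plan is the expectation of a random integral plan. In particular, for every plan there is an integral plan of no greater cost.*

We recall the argument. After splitting rows and columns, all their sums are 1. Each finite corner of the plan is then the mean of a random 0-1 matrix with row and column sums at most 1. Take a weak limit of these distributions. Its row and column sums are at most 1 and have mean 1, so they equal 1 almost surely.

Kortanek and Yamasaki [8] studied duality and approximation of the value for countable transportation problems. Akian, Gaubert and Kolokoltsov [3] treated countable assignment problems under a tightness condition, which makes cells far from the diagonal prohibitively expensive. The closest existence results without tightness come from infinite graph theory. Aharoni, Berger, Georgakopoulos, Perlstein and Sprüssel [1, Theorem 5.1] showed that the maximum flow value is attained in countable networks with finite incoming capacity at each vertex. Aharoni, Berger, Georgakopoulos and Sprüssel [2] obtained, for finitely many rational weights, matchings that no finite change improves. We know of no earlier criterion for the solvability of an arbitrary nonnegative matrix.

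The paper is organized as follows. Section 2 gives a matrix that is not solvable, although all its 0-1 problems of finite value have optimal plans. In Section 3 we prove that supplies and demands in $\{0,1,2\}$ decide solvability for every nonnegative matrix. We then show that the value 2 is unnecessary under a relaxed quadruple condition, and we determine the sets of entries that force solvability. Section 4 collects some remarks.

## 2 A Counter-Example to the 0-1 Test

For every $i\ge1$ put

$$c_{i,2i-2}=c_{i,2i-1}=c_{i,2i}=0,\qquad c_{0,2i-1}=2^{-i}.$$

All other cells are called *expensive* and have cost $c_{ij}=1+i+j$.

**The matrix is not solvable.** Take $a=(1,2,2,\dots)$ and $b=(1,1,1,\dots)$. For $n\ge 1$ consider the following plan:

- row $0$ serves column $2n-1$;
- each row $1\le i<n$ serves columns $2i-2$ and $2i-1$;
- row $n$ serves columns $2n-2$ and $2n$;
- each row $i>n$ serves columns $2i-1$ and $2i$.

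Its cost is $2^{-n}$, so the value is 0. All entries in row 0 are positive, so the value is not attained.

**Every 0-1 problem of finite value has an optimal plan.** Otherwise Theorem 1.2 gives a sequence of integral plans with strictly decreasing finite costs. Only finitely many expensive cells can occur in them. After passing to a subsequence, all the plans use the same set $L$ of expensive cells. Their costs then differ only in row 0, which must serve a different column $2n-1$ in each plan.

Take four of the plans, with indices $n_1<n_2<n_3<n_4$. The columns $2n_h-1$ have demand 1 and contain no cell of $L$. In the second and fourth plans, columns $2n_1-1$ and $2n_3-1$ are therefore served by rows $n_1$ and $n_3$. This exhausts these two rows.

Let $I$ be the set of rows $n_1<i<n_3$ that have supply 1 and contain no cell of $L$. Let $J$ be the corresponding set of columns $2n_1\le j\le 2n_3-2$. The fourth plan matches $I$ bijectively with $J$. The second plan matches $I$ bijectively with the smaller set $J\setminus\{2n_2-1\}$. This is impossible, since the sets are finite.

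## 3 The 0-1-2 Test

A *test problem* is a problem in which one of the vectors $a,b$ has entries in $\{0,1\}$ and the other has entries in $\{0,1,2\}$.

**Theorem 3.1** *A nonnegative matrix $C=(c_{ij})_{i,j\in\mathbb N}$ is solvable if and only if each of its test problems of finite value has an optimal plan.*

Only the "if" part needs a proof. Throughout Sections 3.1 and 3.2 we assume that all test problems of finite value have optimal plans. By Theorem 1.2 these can be taken integral. We first prove three auxiliary results.

### 3.1 Routes and Combs

Rows and columns are both called *lines*. For a matrix $s$ and a line $v$, let $s(v)$ be the sum of $s$ along $v$.

A *walk* $\rho$ is a finite or infinite sequence of lines in which rows and columns alternate. Two consecutive lines determine a cell. The first, third, fifth, … cells are *plus cells*, and the others are *minus cells*. Parts of a walk inherit these signs. Thus, on a walk starting at a row, the plus cells are the steps from a row to a column. Let the matrices $\rho^+$ and $\rho^-$ count the plus and minus cells, and put

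$$\chi(\rho)=\rho^+-\rho^-,\qquad c^\pm(\rho)=\operatorname{cost}(\rho^\pm),\qquad c(\rho)=c^+(\rho)-c^-(\rho).$$

A *route* is a walk without repeated lines that is infinite or has an odd number of cells. Its first line and its last line (if any) are its *ends*. The other lines are *inner*. A finite route is identified with its reverse. For a route, $\chi(\rho)$ has line sum 1 at the ends and 0 elsewhere, and both lines of every minus cell are inner.

The first lemma is a form of the usual decomposition of a flow into paths. For the removal of cycles compare [1, Lemma 5.4].

**Lemma 3.2** *Let $f,g$ be nonnegative matrices with finite line sums such that $d(v)=f(v)-g(v)\ge0$ for all lines $v$. Then there is a measure $\mu$ on routes with*

$$\int\rho^+d\mu\le f,\qquad \int\rho^-d\mu\le g,\qquad \mu(v\text{ is an end})=d(v)\ \text{ for all }v.$$

**Proof:**
Read $f_{ij}$ as a flow from row $i$ to column $j$, and $g_{ij}$ as a flow in the reverse direction. Go through the countably many directed cycles and subtract as much flow as possible from each. Since the line sums are finite, the limit has the same $d$. So we may assume that no directed cycle carries flow.

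Start mass $d(i)$ in every row $i$ and move it as a Markov chain. From row $i$ it goes to column $j$ with probability $f_{ij}/f(i)$. From column $j$ it goes to row $i$ with probability $g_{ij}/f(j)$, and it stops with probability $d(j)/f(j)$. By induction on $N$, the visits to a line $v$ during the first $N$ steps have total mass at most $f(v)$. Hence the trajectories use no arc beyond its flow, and mass at most $d(j)$ stops in column $j$. As there are no cycles, the trajectories are routes.

Subtract their flow. The remainder satisfies the hypothesis with $d=0$ in the rows, and with $d(j)$ reduced by the stopped mass in the columns. Repeat the construction with rows and columns exchanged. This time no trajectory stops. The sum of the two measures is $\mu$. ■

Let $\nu,\nu'$ be finite measures on routes with a common end $v$. Two such routes *meet* if they share a line other than $v$. The *overlap* $\operatorname{ov}(\nu,\nu')$ is the supremum of the masses of all measures on meeting pairs whose marginals are at most $\nu$ and $\nu'$.

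**Lemma 3.3** *One can remove mass at most $\operatorname{ov}(\nu,\nu')$ from each of $\nu,\nu'$ so that no line other than $v$ is visited with positive mass by both remainders.*

**Proof:**
Go through the lines $u\ne v$. At $u$, let $t$ be the smaller of the two remaining masses of routes through $u$. Remove mass $t$ of such routes from both measures, and couple the two removed parts. The sum of these couplings is a measure on meeting pairs, so its mass is at most the overlap. ■

A *comb* consists of a row $q$, a spine and infinitely many teeth. (The terminology is adapted from infinite graph theory [6, Section 8.2].)

- The *spine* $S=(j_1,i_1,j_2,i_2,\dots)$ is an infinite sequence of distinct lines other than $q$. It has minus cells $(i_h,j_h)$ and plus cells $(i_h,j_{h+1})$.
- The *teeth* $P_1,P_2,\dots$ are finite walks from $q$ without repeated lines, pairwise disjoint apart from $q$. Each has exactly its last line, the *tip*, on $S$.

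Put $M=S^-+\sum_lP_l^-$. The next lemma is the only place where the value 2 is needed.

**Lemma 3.4** *Suppose that $c^+(S)$, $\operatorname{cost}(M)$ and $\gamma=\liminf c^+(P_l)$ are finite. Suppose also that $c(\rho)\ge0$ for every closed walk $\rho$ whose minus cells lie in the support of $M$. Then there is an infinite walk $W$ from $q$ with*

$$W^-\le 2M\qquad\text{and}\qquad c(W)\le\gamma .$$

Such a walk has finite $c^+$ and $c^-$, and it visits each line only finitely often.

**Proof:**
By discarding teeth we may assume $c^+(P_l)\to\gamma$. Consider the problem with supply 1 at $q$ and with supply or demand $M(v)$ at every other line $v$. We have $M(v)=2$ if $v$ is both a row and a tip, and $M(v)\le1$ otherwise. So this is a test problem.

Let $Q_l$ be the route that follows $P_l$ and then $S$. The tips are distinct, so $c^+(Q_l)\to\gamma$. Each matrix $M+\chi(Q_l)$ is a plan for the test problem. Hence there is an integral plan $X$ with $\operatorname{cost}(X)\le\operatorname{cost}(M)+\gamma$.

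Draw an arc from row to column for each unit of $X$, and an arc from column to row for each unit of $M$. At every line other than $q$, pair the incoming arcs with the outgoing arcs. This splits the arcs into one infinite walk from $q$, closed walks and two-way infinite walks. Their values of $c$ form an absolutely convergent series with sum at most $\gamma$. If no two-way infinite walk has negative value, the walk from $q$ is as required.

Otherwise let $H$ be a two-way infinite walk with $c(H)=-2\varepsilon<0$. The routes $Q_l$ with $c^+(Q_l)\le\gamma+\varepsilon$ cover all but finitely many lines of the comb. Choose a line $u$ so early on $H$ that it lies on one of these routes and that the part of $H$ after $u$ has value at most $-\varepsilon$. Let $W$ follow that route up to $u$ and then follow $H$. ■

### 3.2 Arbitrary Supplies and Demands

**Proof of Theorem 3.1:**
We first fix as many shipments as is compatible with nearly optimal cost. If some line is left unsatisfied, then nearly optimal plans serve it along routes that move off to infinity. We assemble a random test problem from these routes. Averaging over its optimal plans then lets us fix further shipments, which is a contradiction.

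Let $V=\mathrm{TP}(C,a,b)<\infty$, and let $w(v)$ be the supply or demand of the line $v$. A sequence of plans is *minimizing* if its costs tend to $V$. A nonnegative matrix $s$ is *extendable* if there is a minimizing sequence all of whose members are at least $s$.

**Construction of a partial plan:**
Let $v_1,v_2,\dots$ list every line infinitely often, and put $s_0=0$. Among the finitely supported extendable matrices $s\ge s_{k-1}$, choose $s_k$ so that $s_k(v_k)$ is within $1/k$ of the supremum. Let $F_k$ be the finite set of lines $v$ with $s_k(v)>0$. Put

$$y=\lim_k s_k,\qquad d(v)=w(v)-y(v)\ge0,\qquad Z=\{v: d(v)>0\}.$$

We have $\operatorname{cost}(y)\le V$. If $Z$ is empty, then $y$ is an optimal plan. Assume from now on that $Z$ is not empty.

Call a line $q$ *improvable* if there is a $\delta>0$ with the following property. For every $k$ there are a finite set $G$ of cells in $q$ and a minimizing sequence of plans $z^l\ge s_k$ with

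$$\sum_{(i,j)\in G}(z^l-s_k)_{ij}\ge\delta\quad\text{for all }l.$$

No line is improvable. To see this, take $k$ with $v_k=q$ and $1/k<\delta/2$. Along a subsequence, the restrictions of $z^l-s_k$ to $G$ converge to a matrix $t$. Then $s_k+t/2$ is extendable, contrary to the choice of $s_k$. We shall finish the proof by finding an improvable line.

**Construction of the routes:**
Take a minimizing sequence of finite-cost plans $\tilde x^n\ge s_n$. Lemma 3.2, applied to $\tilde x^n-s_n$ and $y-s_n$, gives measures $\mu_n$ with

$$\mu_n(v\text{ is an end})=d(v),\qquad \int\rho^-d\mu_n\le y-s_n, \tag{3.1}$$

$$\int c^-d\mu_n\to0,\qquad \limsup_n\int c^+d\mu_n\le V-\operatorname{cost}(y). \tag{3.2}$$

Consequently the matrices

$$x^n=y+\int\chi\,d\mu_n\ \ge\ s_n+\int\rho^+d\mu_n \tag{3.3}$$

form a minimizing sequence of plans. For every finite set $F$ of lines,

$$\mu_n(\text{some inner line is in }F)\le\sum_{v\in F}(y-s_n)(v)\to0 . \tag{3.4}$$

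Every closed walk $\rho$ with minus cells in the support of $y$ has $c(\rho)\ge0$. Otherwise, adding a fixed small multiple of $\chi(\rho)$ to $x^n$ would give plans of cost below $V$ for large $n$.

Call a function $\eta$ from the cells to $[0,1]$ *vanishing* if, for every $\varepsilon>0$, it exceeds $\varepsilon$ on only finitely many cells.

**Claim A.** *Let $x$ be a plan of finite cost, and let $A,B,D$ be nonnegative matrices such that*

- *$A$ and $B+D$ have the same line sums;*
- *$x\ge s_k+D$;*
- *$B$ is zero on the support of $s_k$, and $B\le6\eta y$ for some vanishing $\eta$.*

*Then for every $\varepsilon>0$ there is a plan $z\ge s_k+A/24$ with*

$$\operatorname{cost}(z)\le\tfrac12(\operatorname{cost}(x)+V)+\tfrac1{24}\operatorname{cost}(A-B-D)+\varepsilon .$$

To prove this, choose for each $h\ge1$ an index $n_h\ge k$ such that $\operatorname{cost}(x^{n_h})\le V+\varepsilon$ and $s_{n_h}\ge y/2$ on the finite set $\{\eta>2^{-h}\}$. The plan $\hat x=\sum_{h\ge1}2^{-h}x^{n_h}$ satisfies $\hat x\ge s_k$. On a cell with $2^{-h}<\eta\le2^{1-h}$ it is at least $2^{1-h}y/2$. Thus $\hat x\ge\eta y/2$, and so $\hat x/2-B/24\ge s_k/2$. The plan

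$$z=\tfrac12x+\tfrac12\hat x+\tfrac1{24}(A-B-D)$$

proves Claim A.

We use two conventions below. First, given indices $k\le n_1<n_2<\cdots$, we cut the sequence into consecutive blocks of lengths $1,2,3,\dots$. A bar and an index $l$ denote the average over block $l$. Thus $(\bar x^l)$ is minimizing, and

$$\bar x^l\ge s_k+\int\rho^+d\bar\mu_l,\qquad \int c^-d\bar\mu_l\to0. \tag{3.5}$$

Second, we shall choose plans and walks that depend on random data and satisfy Borel conditions. These choices can be made measurably. Indeed, by the Jankov–von Neumann theorem, a Borel relation between standard Borel spaces has a universally measurable selection on its domain [7, Theorems 18.1 and 21.10].

**Case 1** *There are lines $q\ne r$ and $\delta>0$ with $\limsup_n\mu_n(\text{the ends are }q\text{ and }r)>\delta$.*

Fix $k$. By (3.4) we can successively choose indices $k\le n_1<n_2<\cdots$ and measures $\nu_j\le\mu_{n_j}$ of mass $\delta$ with the following properties. Each $\nu_j$ is carried by finitely many routes from $q$ to $r$. The sets $U_j$ of their inner lines are pairwise disjoint and avoid $F_k$.

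Choose independent random routes $P_l$ with distributions $\bar\nu_l/\delta$. Put $M=\sum_lP_l^-$ and $\gamma=\liminf c^+(P_l)$. Let $\eta=1/l$ on the cells with both lines in some $U_j$ of block $l$, and let $\eta=0$ elsewhere. This function is vanishing. By (3.1) and the disjointness of the $U_j$,

$$\delta\,\mathbb E M\le\eta y .$$

Fatou's lemma and (3.2) give $\mathbb E\gamma\le\liminf\mathbb E c^+(P_l)<\infty$. So $\operatorname{cost}(M)$ and $\gamma$ are almost surely finite.

All the matrices $M+\chi(P_l)$ are plans for the same 0-1 problem. This problem therefore has a plan $X$ with $\operatorname{cost}(X)\le\operatorname{cost}(M)+\gamma$. Apply Claim A to

$$x=\bar x^l,\qquad A=\delta\,\mathbb E[X+P_l^-],\qquad B=\delta\,\mathbb EM,\qquad D=\delta\,\mathbb EP_l^+ .$$

By (3.5),

$$\limsup_l\operatorname{cost}(A-B-D)\le\delta\limsup_l\mathbb E\big[\gamma-c^+(P_l)+c^-(P_l)\big]\le0 .$$

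We obtain a minimizing sequence of plans $z^l\ge s_k+\delta\,\mathbb EX/24$. Since $X(q)=1$, some finite set $G$ of cells in $q$ carries mass at least $1/2$ of $\mathbb EX$. Hence $q$ is improvable, with constant $\delta/48$.

From now on assume that Case 1 does not hold. Together with (3.4) this gives, for every $v\in Z$ and every finite set $F$ of lines,

$$\mu_n(v\text{ is an end, and the route visits }F\setminus\{v\})\to0. \tag{3.6}$$

Let $\sigma_n^v$ be the restriction of $\mu_n$ to the infinite routes with end $v$.

**Case 2** *There are $q\in Z$ and $m$ with $\limsup_n\operatorname{ov}(\sigma^q_m,\sigma^q_n)>0$.*

After transposing and rescaling, we may assume that $q$ is a row and that $\sigma_m^q$ is a probability measure. By (3.2) and Markov's inequality there are constants $K$ and $\delta>0$ with the following property. For infinitely many $n$ there is a measure of mass at least $2\delta$ on meeting pairs $(R,\rho)$ with $c^+(\rho)\le K$, whose marginals are at most $\sigma^q_m$ and $\sigma^q_n$.

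Fix $k$. Let $S=S(R)$ be the longest tail of $R$ that starts with a column and avoids $F_k$. If $\rho$ visits $S$, let $P(R,\rho)$ be the part of $\rho$ up to its first line on $S$.

We choose indices $k\le n_1<n_2<\cdots$, submeasures $\kappa_j$ of mass $\delta$ of the corresponding measures on pairs, and pairwise disjoint finite sets $U_j$ avoiding $F_k$. We require that, almost everywhere under $\kappa_j$, the walk $P(R,\rho)$ is defined and lies in $U_j\cup\{q\}$. This is achieved by discarding mass at most $\delta/4$ three times:

1. Require that $R\setminus S$ lies in a fixed, sufficiently large finite set $F\supseteq F_k$.
2. Take $n_j$ large and use (3.6) to require that $\rho$ avoids $(F\cup U_1\cup\dots\cup U_{j-1})\setminus\{q\}$. Then $\rho$ must meet $R$ on $S$.
3. Keep only finitely many of the possible walks $P(R,\rho)$.

Now draw $R$ from $\sigma^q_m$. By disintegrating $\bar\kappa_l$ over $R$, construct for every $l$ an event $\Omega_l$ of probability $\delta$ and a route $\rho_l$, such that the law of $(R,\rho_l)$ restricted to $\Omega_l$ is $\bar\kappa_l$. On $\Omega_l$ put $P_l=P(R,\rho_l)$. With $\eta$ defined as in Case 1, (3.1) gives

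$$\mathbb ES^-\le y,\qquad \mathbb E\sum_l1_{\Omega_l}P_l^-\le\eta y. \tag{3.7}$$

Let $\Omega_\infty$ be the event that infinitely many $\Omega_l$ occur. Dominated convergence gives $\Pr(\Omega_l\setminus\Omega_\infty)\to0$. On $\Omega_\infty$, the spine $S$ and those $P_l$ for which $\Omega_l$ occurs form a comb with $\gamma\le K$. Almost surely $c^+(S)$ and $\operatorname{cost}(M)$ are finite, and $M$ is supported in the support of $y$. So Lemma 3.4 gives a walk $W$.

On $\Omega_\infty\cap\Omega_l$ define an old walk $O_l$ and a new walk $N_l$ as follows.

- If $W$ visits $S$ only finitely often, put $O_l=\rho_l$ and $N_l=W$.
- Otherwise put $O_l=P_l$. Consider the part of $S$ up to and including the tip of $P_l$. Let $N_l$ follow $W$ until its last visit to this part, and then follow $S$ to the tip. This is defined once $l$ is large enough.

In both situations $\chi(N_l)$ and $\chi(O_l)$ have the same line sums. Moreover $N_l^-\le3M$, and $N_l$ uses only finitely many cells of $S$.

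Let $l\to\infty$ through the indices for which $\Omega_l$ occurs. In the second situation, the point where $N_l$ leaves $W$ tends to infinity along both $W$ and $S$. So in both situations $c(N_l)\le\gamma+o(1)$. Also $c(O_l)\ge c^+(P_l)-c^-(\rho_l)$. Almost everywhere on $\Omega_\infty$ we therefore have

$$c(N_l)-c(O_l)\le c^-(\rho_l)+o(1). \tag{3.8}$$

Choose a finite set $G$ of cells in $q$ such that

$$\Pr(\Omega_\infty\text{ occurs and the first cell of }W\text{ is not in }G)<\delta/4.$$

Let $\varepsilon>0$. By (3.8), for every large $l$ there is an event $\Omega'\subseteq\Omega_\infty\cap\Omega_l$ of probability at least $\delta/2$ on which the following hold:

- $N_l$ is defined and begins with a cell of $G$;
- $c(N_l)-c(O_l)\le c^-(\rho_l)+\varepsilon$;
- the cells of $S$ used by $N_l$ lie in a nonrandom finite set $L$, which may depend on $l$.

Put

$$A=\mathbb E\big[1_{\Omega'}(N_l^++O_l^-)\big],\qquad B=\mathbb E\big[1_{\Omega'}N_l^-\big],\qquad D=\mathbb E\big[1_{\Omega'}O_l^+\big].$$

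The matrix $B$ is zero on the support of $s_k$, and (3.7) gives $B\le6\max(\eta,1_L)\,y$. By (3.5) we have $\bar x^l\ge s_k+D$. Finally,

$$\operatorname{cost}(A-B-D)\le\varepsilon+\int c^-d\bar\mu_l,\qquad \sum_{(i,j)\in G}A_{ij}\ge\delta/2 .$$

Apply Claim A with $x=\bar x^l$, taking $\varepsilon$ small and then $l$ large. It shows that $q$ is improvable, with constant $\delta/48$.

**Case 3** *Neither Case 1 nor Case 2 holds.*

For $v\in Z$ define

$$\gamma(v)=\inf\Big\{t:\ \limsup_n\mu_n(v\text{ is an end},\ c^+\le t)>0\Big\}.$$

This number is nonnegative, and it is finite by (3.2). Let $F\subseteq Z$ be finite and $\varepsilon>0$. By (3.6), all but $o(1)$ of the mass of routes with end $v\in F$ have no second end in $F$ and satisfy $c^+\ge\gamma(v)-\varepsilon$. Hence (3.2) yields

$$\operatorname{cost}(y)+\sum_{v\in Z}d(v)\gamma(v)\le V. \tag{3.9}$$

Say that $v$ has *infinite type* if $\limsup_n\sigma_n^v(c^+\le\gamma(v)+\varepsilon)>0$ for every $\varepsilon>0$. Otherwise it has *finite type*.

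Fix $v$ for the moment. According to its type, let $\tau_n$ be the restriction of $\mu_n$ to the infinite or to the finite routes with end $v$. For either type there are numbers $\delta_h>0$ with

$$\limsup_n\tau_n\big(c^+\le\gamma(v)+1/h\big)>2\delta_h\qquad(h\ge1).$$

Also $\operatorname{ov}(\tau_m,\tau_n)\to0$ as $n\to\infty$, for every $m$. For infinite type this holds because Case 2 fails. For finite type it follows from (3.6), since up to arbitrarily small mass the routes of $\tau_m$ lie in a finite set of lines.

Let $h_1,h_2,\dots$ contain every positive integer infinitely often. Choose $n_1<n_2<\cdots$ so that the restriction $\nu_j$ of $\tau_{n_j}$ to $\{c^+\le\gamma(v)+1/h_j\}$ has mass at least $2\delta_{h_j}$, and so that

$$\operatorname{ov}(\nu_i,\nu_j)\le2^{-i-j}\min(\delta_{h_i},\delta_{h_j})\qquad(i<j).$$

Apply Lemma 3.3 to every pair, and replace $\nu_j$ by the infimum of its remainders. It retains mass at least $\delta_{h_j}$. The lines other than $v$ that it visits with positive mass form a set, which we call a *zone* of $v$. The zones of $v$ are pairwise disjoint.

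**Claim B.** *Let $v\in Z$ and $\varepsilon>0$, and let $F$ be a set of lines that intersects only finitely many zones of $v$. Then there is a random route $\rho$ with end $v$ which is finite or infinite according to the type of $v$, lies in one zone apart from $v$ itself, avoids $F\setminus\{v\}$, and satisfies*

$$c^+(\rho)\le\gamma(v)+\varepsilon,\qquad \mathbb E\rho^-\le\varepsilon y,\qquad \Pr(u\text{ is an end})\le\varepsilon d(u)\ \text{ for all }u\ne v .$$

Indeed, fix $h\ge1/\varepsilon$ and $N\ge1/(\varepsilon\delta_h)$. Take $N$ of the measures $\nu_j$ with $h_j=h$ whose zones avoid $F$. Normalize them and form their average. The bounds follow from (3.1), because each minus cell and each end $u\ne v$ is used by at most one of the $N$ measures.

*A random test problem.* Choose $q\in Z$, of infinite type if possible, and fix $k$. We grow a random tree of routes. Their ends are called *terminals*, and initially $q$ is the only terminal.

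In step $j=1,2,\dots$ select a terminal and attach a route to it by Claim B. Use $\varepsilon_j=2^{-j}/d(q)$, and let $F$ consist of $F_k$ and all lines used so far. The other end of the route, if there is one, becomes a new terminal. Terminals are selected from a cyclic queue, so that each is selected infinitely often.

Claim B applies in every step. If $q$ has infinite type, it remains the only terminal, and the earlier routes occupy finitely many of its zones. Otherwise all lines in $Z$ have finite type, and $F$ is finite.

Let $T\subseteq Z$ be the set of terminals, and let $M$ be the sum of $\rho^-$ over all attached routes. Summing the bounds of Claim B gives

$$\mathbb EM\le\frac{y}{d(q)},\qquad \Pr(u\in T)\le\frac{d(u)}{d(q)}\quad\text{for all }u. \tag{3.10}$$

By (3.9), both $\operatorname{cost}(M)$ and $\sum_{u\in T}\gamma(u)$ have finite expectation.

Consider the 0-1 problem with supply or demand 1 on exactly the lines of the tree. Given $J$, run through the terminals in order of creation. Whenever a terminal is not an end of a route already picked, pick a route attached to it in some step $j\ge J$. The picked routes are disjoint, and every terminal is an end of exactly one of them. Adding their matrices $\chi(\rho)$ to $M$ gives a plan of cost at most

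$$\operatorname{cost}(M)+\sum_{u\in T}\gamma(u)+\sum_{j\ge J}\varepsilon_j.$$

Since $J$ is arbitrary, an optimal plan $X$ of this problem satisfies

$$\operatorname{cost}(X)\le\operatorname{cost}(M)+\sum_{u\in T}\gamma(u).$$

Put $\theta=d(q)/2$ and $y'=y+\theta\,\mathbb E[X-M]$. By (3.10) we have $\theta\,\mathbb EM\le y/2$, and

$$d'(u):=w(u)-y'(u)=d(u)-\theta\Pr(u\in T)$$

lies between $d(u)/2$ and $d(u)$. From (3.9) we get

$$\operatorname{cost}(y')+\sum_{u\in Z}d'(u)\gamma(u)\le V. \tag{3.11}$$

*Completion to a plan.* Let $0<\varepsilon\le1/2$, and enumerate $Z$ as $u_1,u_2,\dots$. Take a random route $\rho_j$ from Claim B for the line $u_j$, with parameter $\varepsilon2^{-j}/d(u_j)$ and with $F=F_k\cup\{u_1,\dots,u_{j-1}\}$. Define recursively

$$t_j=d'(u_j)-\sum_{i<j}t_i\Pr(u_j\text{ is an end of }\rho_i).$$

By induction $0\le t_j\le d'(u_j)$, because the subtracted sum is at most $\varepsilon d(u_j)$. The matrix

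$$z=y'+\sum_jt_j\,\mathbb E\chi(\rho_j)$$

has line sums $w$. The two matrices subtracted from $y$ in forming $z$ are $\theta\,\mathbb EM$ and $\sum_jt_j\mathbb E\rho_j^-$. Both are at most $y/2$, and both are zero on the support of $s_k$. Hence $z$ is a plan with

$$z\ge s_k+\theta\,\mathbb EX .$$

By (3.11) its cost is at most $V+\varepsilon$. The plan $X$ does not depend on $\varepsilon$, and $X(q)=1$. So $q$ is improvable, with constant $\theta/2$.

Each of the three cases gives an improvable line, which is impossible. Thus $Z$ is empty and $y$ is an optimal plan. ■

### 3.3 Quadruples and Sets of Cost Values

Althoefer and Schaefer [4, Section 4] also consider a relaxation of the quadruple condition by a factor $\lambda$. Under this condition the phenomenon of Section 2 cannot occur. In particular, a matrix without bad quadruples that is not solvable always has a 0-1 problem showing this, as in their example.

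**Corollary 3.5** *Let $C$ be nonnegative, and suppose that there is a constant $\lambda$ with $c_{qr}\le\lambda(c_{qt}+c_{sr})$ for all $q\ne s$ and $r\ne t$. Then $C$ is solvable if and only if each of its 0-1 problems of finite value has an optimal plan.*

**Proof:**
The condition is invariant under transposition. So it suffices to prove Lemma 3.4 using only 0-1 problems. As before, assume $c^+(P_l)\to\gamma$. If infinitely many tips are columns, keep only these teeth. The test problem is then a 0-1 problem.

Otherwise keep infinitely many teeth whose tips are rows $i_h$, with indices $h\ge2$ of which no two are consecutive. For each of them, cut $j_h$ and $i_h$ out of the spine and prolong the tooth by $j_{h+1}$. The new plus cell of the spine satisfies

$$c_{i_{h-1},j_{h+1}}\le\lambda\big(c_{i_{h-1},j_h}+c_{i_h,j_{h+1}}\big),$$

so $c^+(S)$ stays finite. The number $\gamma$ is unchanged, because $c_{i_h,j_{h+1}}\to0$. The matrix $M$ only decreases. All tips are now columns, and the walk obtained for the new comb also serves for the old one. ■

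**Corollary 3.6** *Let $\Sigma\subseteq[0,\infty)$ be nonempty. All matrices with entries in $\Sigma$ are solvable if and only if $\inf\Sigma>0$ or $\Sigma$ contains no infinite strictly decreasing sequence. In particular, every nonnegative matrix with finitely many different entries is solvable.*

**Proof:**
If $\inf\Sigma>0$, finite value implies finite total supply, and Theorem 1.1(b) applies.

Suppose next that $\Sigma$ contains no infinite strictly decreasing sequence. A test problem of finite value without an optimal plan would have integral plans of strictly decreasing finite costs. The positive elements of $\Sigma$ are bounded away from zero. So for some $N$, each of these costs is a sum of $N$ elements of $\Sigma\cup\{0\}$. Along a subsequence, each of the $N$ summands is nondecreasing. This is a contradiction, and Theorem 3.1 gives solvability.

Finally, suppose that $\inf\Sigma=0$ and that $t_0>t_1>\cdots$ lie in $\Sigma$, with limit $t$. Choose $e_n\in\Sigma$ with $e_n\le2^{-n}$. Put $c_{0j}=t_j$, put $c_{ij}=e_{\max(i,j)}$ for $i\ge1$, and let all supplies and demands be 1. Every plan costs more than $t$. Given $N$, go through the lines, starting with row 0. Match each unmatched line to a partner whose index exceeds $N$, the index of that line, and all indices used before. The resulting plan costs at most $t_N+2^{-N}$. So the value is $t$, and it is not attained. ■

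## 4 Concluding Remarks

- If $C$ is solvable and has no bad quadruple, Theorem 1.1(a) holds with minima in place of infima whenever the larger problem has finite value. By Corollary 3.6 this covers every matrix without bad quadruples that has finitely many different entries, with no restriction on the total supply.

- Corollary 3.6 applies to sets such as $\{0,1,\sqrt2\}$. For the related optimality notion of [2], which allows infinite total weight and compares only finite changes, existence can fail with finitely many weights that are not all rational.

- The set $\{0,1,2\}$ of supplies and demands decides solvability, and by Section 2 and scaling no set $\{0,t\}$ does. We do not know for which other numbers $\beta>1$ the set $\{0,1,\beta\}$ decides solvability.
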